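# A PROXIMAL AVERAGE ON CURVED SPACES: THE PERTURBATION λ(1−λ) AS A CURVATURE TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hare [SIAM J. Optim., 20 (2009), pp. 650–666] defined the NC-proximal average by averaging two Moreau envelopes with prox-parameter $r$ and then undoing the envelope with the larger parameter $r+\lambda(1-\lambda)$. We ask how large the outer parameter must be on a complete Riemannian manifold if the envelope of the average is to equal the average of the envelopes. We consider lower semicontinuous functions whose envelopes are $L$-Lipschitz, with $3L/r$ below the injectivity radius. On a locally symmetric space with least sectional curvature $-K<0$, we find the least outer parameter in closed form. On a compact manifold with least sectional curvature $-K\le 0$, it is $r+\big(\frac{4KL^2}{3r}+O(L^3/r^2)\big)\lambda(1-\lambda)$ as $L/r\to0$. In both settings, for functions with values in $[0,B]$, the required perturbation tends to $\frac83KB\,\lambda(1-\lambda)$ as $r\to\infty$. For functions with single-valued proximal mappings, the same threshold governs smoothness: above it the average is $C^{1+}$, and below it the average can fail to be differentiable.

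**Key words.** proximal average, Moreau envelope, nonconvex, sectional curvature, symmetric space, cross-curvature

**AMS subject classifications.** Primary: 49J52, 53C21; Secondary: 53C35, 90C26, 90C31

## 1. Introduction

In what follows, $M$ is a smooth, connected, complete Riemannian manifold without boundary, of finite dimension at least two. Its distance is $d$, and $d_a:=d(\cdot,a)$. The Moreau envelope and proximal mapping of a proper function $f:M\to(-\infty,\infty]$ are

$$e_rf(x):=\inf_y\Big\{f(y)+\frac r2d(x,y)^2\Big\},\qquad P_rf(x):=\operatorname*{argmin}_y\Big\{f(y)+\frac r2d(x,y)^2\Big\}.$$

Given $f_0,f_1$, a weight $\lambda\in[0,1]$, and an outer prox-parameter $s\ge r$, put

$$u_\lambda:=(1-\lambda)e_rf_0+\lambda e_rf_1,\qquad \mathcal{PA}_{r,s}(\cdot,\lambda):=-e_s(-u_\lambda).\tag{1}$$

For convex functions on $\mathbb R^n$ and $s=r=1$, this is the proximal average studied by Bauschke, Lucet, and Trienis [2]. Hare's NC-proximal average [8] is the choice $s=r+\lambda(1-\lambda)$. The perturbation was introduced to obtain the following result, in which $C^{1+}$ means differentiable with locally Lipschitz gradient.

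**Theorem 1.1** (see [8, Thm. 4.6]). *Let $f_0,f_1$ be proper, lower semicontinuous (lsc), prox-bounded functions on $\mathbb R^n$, and let $r$ be sufficiently large. Suppose that $P_rf_0$ and $P_rf_1$ are single-valued and Lipschitz, and that their convex combinations differ from the identity by $1$-Lipschitz maps. Then for $\lambda\in(0,1)$ the NC-proximal average is $C^{1+}$ in $x$, and both it and its gradient are locally Lipschitz in $\lambda$.*

Hare remarks in [8, sect. 5] that any Lipschitz perturbation that is positive on $(0,1)$ and zero at the end points appears to serve equally well. Formula (1), however, uses only a distance, so one can ask whether the geometry of the space ever dictates the perturbation. We test this against the identity that characterizes proximal averaging,

$$e_s\big(\mathcal{PA}_{r,s}(\cdot,\lambda)\big)=(1-\lambda)e_rf_0+\lambda e_rf_1.\tag{2}$$

When (2) holds we call the average *exact*. On $\mathbb R^n$ it is already exact for $s=r$, as shown by Chen, Wang, and Planiden [4]. Our question is the following.

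*On a curved space, what is the least outer parameter $s^*(\lambda)$ that makes the average exact?*

We answer it for lsc functions with $L$-Lipschitz envelopes, assuming that $3L/r$ is less than the injectivity radius. Let $K:=\max\{0,-\inf\sec\}$, where $\sec$ is the sectional curvature. If $M$ is locally symmetric and $K>0$, then

$$s^*(\lambda)=\frac{\mu\kappa}{\operatorname{artanh}\big(\mu\tanh(\kappa/r)\big)},\qquad \kappa:=L\sqrt K,\quad \mu:=|1-2\lambda|,\tag{3}$$

with the limiting value $\kappa\coth(\kappa/r)$ at $\lambda=1/2$. This covers hyperbolic space and the positive definite matrices with the affine-invariant metric, for all $r$ and $L$. If $M$ is compact, then, uniformly in $\lambda$ as $L/r\to0$,

$$s^*(\lambda)=r+\Big(\frac{4KL^2}{3r}+O\Big(\frac{L^3}{r^2}\Big)\Big)\lambda(1-\lambda).\tag{4}$$

For functions with values in $[0,B]$ the relevant constant is $L=\sqrt{2rB}$, and the coefficient in (4) tends to $\frac83KB$. Thus negative curvature forces a perturbation, and to leading order it is a constant multiple of the one Hare chose.

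The closest earlier work is in optimal transport, where Moreau envelopes are called $c$-concave functions. Under standard hypotheses on the cost, Figalli, Kim, and McCann [6, Thm. 3.2] proved that these functions form a convex set precisely when the cost has nonnegative cross-curvature. A synthetic version is given in [11]. The condition holds on spheres and related spaces [10, 5], and it forces $\sec\ge0$ by a theorem of Loeper [12]. In our terms, these results address whether $s^*=r$. Formulas (3) and (4) give the size of the defect in negative curvature.

Two related results work with a margin that does not depend on a weight. Glaudo [7] gives a sufficient Hessian condition for $c$-concavity. Azagra and Ferrera [1] prove smoothness of double envelopes on manifolds of bounded geometry when $r$ is large and $s>2r$.

Section 2 sets up the average and the notion of exactness. Section 3 reduces exactness to an inequality between Hessians. Formulas (3) and (4) are proved in section 4. Section 5 shows that $s^*$ is also the threshold for the conclusions of Theorem 1.1, and section 6 lists some open questions.

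## 2. The NC-proximal average on a manifold

We fix $r,L>0$ and assume from now on that

$$3\ell<\operatorname{inj}(M),\qquad\text{where }\ell:=L/r.\tag{5}$$

This is no restriction on a Hadamard manifold. We write $B:=L^2/(2r)$, $\lambda_0:=1-\lambda$, $\lambda_1:=\lambda$, and $\log_x:=\exp_x^{-1}$ within the injectivity radius.

One observation will be used repeatedly:

$$\text{if $u$ is $L$-Lipschitz and $y$ maximizes $u-\tfrac s2d_x^2$, then } d(x,y)\le L/s.\tag{6}$$

Indeed, otherwise the function increases as one moves from $y$ toward $x$ along a minimizing geodesic.

**Definition 2.1** (admissible functions). The class $\mathcal F$ consists of the proper lsc functions $f$ for which $e_rf$ is finite and $L$-Lipschitz.

Let $h(t):=rt^2/2$ for $0\le t\le\ell$ and $h(t):=Lt-B$ for $t\ge\ell$. This function is $C^1$ and $L$-Lipschitz. The triangle inequality, with equality along minimizing geodesics, gives $e_r(Ld_a)=h\circ d_a$.

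**Lemma 2.2** (properties of $\mathcal F$). *The class $\mathcal F$ contains all $L$-Lipschitz functions and all lsc functions with values in $[0,B]$. If $f\in\mathcal F$, then $P_rf(y)$ is nonempty and lies within distance $\ell$ of $y$, and*

$$e_rf\le f(a)+h\circ d_a\quad\text{for every }a\in M.\tag{7}$$

*Proof.* If $f$ is $L$-Lipschitz, then $f=\inf_a\{f(a)+Ld_a\}$. Hence $e_rf=\inf_a\{f(a)+h\circ d_a\}$, which is at least $f-B$ and is $L$-Lipschitz. If $0\le f\le B$, then $e_rf=\inf_a\min\{B,\,f(a)+\frac r2d_a^2\}$, and each function in this infimum is $L$-Lipschitz.

Let $f\in\mathcal F$. Since $f\ge e_rf\ge e_rf(y)-Ld_y$, the function $f+\frac r2d_y^2$ has compact sublevel sets, so $P_rf(y)\ne\emptyset$. If $a\in P_rf(y)$, then $y$ maximizes $e_rf-\frac r2d_a^2$, and (6) applies. Inequality (7) holds where $d_a\le\ell$ by the definition of $e_rf$. The Lipschitz bound extends it along minimizing geodesics from $a$. ∎

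For $f_0,f_1\in\mathcal F$, the function $u_\lambda$ is $L$-Lipschitz. Lemma 2.2 with $s$ in place of $r$ shows that

$$\mathcal{PA}_{r,s}(x,\lambda)=\max_y\Big\{u_\lambda(y)-\frac s2d(x,y)^2\Big\}$$

is finite and $L$-Lipschitz in $x$. The next result shows that when this average is not exact, no other function can satisfy (2) in its place.

**Proposition 2.3** (exactness). *Let $u$ be $L$-Lipschitz, $s\ge r$, and $W:=-e_s(-u)$. The following are equivalent:*

(a) $e_sW=u$;

(b) $u=e_sg$ *for some function $g$;*

(c) *for every $y$ there is an $x$ such that $y$ maximizes $u-\frac s2d_x^2$.*

*In this case, the points $x$ in* (c) *are the elements of $P_sW(y)$. All three statements hold if $W$ is differentiable.*

*Proof.* For all $x$ and $y$ we have $W(x)+\frac s2d(x,y)^2\ge u(y)$, with equality precisely when $y$ maximizes $u-\frac s2d_x^2$. Since $P_sW(y)\neq\emptyset$, this proves the equivalence of (a) and (c), and the description of $P_sW(y)$. Clearly (a) implies (b). If $u=e_sg$, then $W\le g$, so $u\le e_sW\le e_sg=u$.

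Suppose that $W$ is differentiable. Given $y$, choose $x\in P_sW(y)$ and a maximizer $y'$ of $u-\frac s2d_x^2$. Both $W+\frac s2d_y^2$ and $W+\frac s2d_{y'}^2$ are minimized at $x$. By (6), applied to $-W$, both $y$ and $y'$ lie within $\ell$ of $x$. Therefore $s\log_xy=\nabla W(x)=s\log_xy'$, so $y=y'$ and (c) holds. ∎

**Definition 2.4** (critical parameter). The number $s^*(\lambda)\in[r,\infty]$ is the infimum of all $s\ge r$ such that (2) holds for every pair $f_0,f_1\in\mathcal F$.

Lower bounds on $s^*$ will come from the following test functions.

**Example 2.5** (wells). Call $f\in\mathcal F$ a *well at $a$* if $e_rf=\frac r2d_a^2$ wherever $d_a<\ell$. Each of the following is a well at $a$.

1. The function equal to $0$ at $a$ and to $B$ elsewhere.
2. The function $Ld_a$. On a Hadamard manifold it is convex, and its proximal mapping is single-valued and locally Lipschitz.
3. The $L$-Lipschitz function $\psi\circ d_a$, where $\psi(t):=\int_0^t\max\{L-r\tau/2,0\}\,d\tau$.

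For the third function, let $D:=d(x,a)$. The strictly convex function $t\mapsto\psi(t)+\frac r2(D-t)^2$ on $[0,\infty)$ is minimized at $t=0$ if $D\le\ell$, at $t=2(D-\ell)$ if $\ell\le D\le2\ell$, and at $t=D$ if $D\ge2\ell$. By the triangle inequality, the proximal points of $x$ are the points at distance $t$ from $a$ on minimizing geodesics to $x$. By (5), this proximal mapping is single-valued and locally Lipschitz.

## 3. Paraboloids and a Hessian criterion

For $p\in T_yM$ with $|p|\le L$, and for $s\ge r$, define

$$\phi^s_p(z):=\frac s2\,d\big(z,\exp_y(-p/s)\big)^2-\frac{|p|^2}{2s},\qquad Q_s(p):=\operatorname{Hess}\phi_p^s(y).$$

The paraboloid $\phi_p^s$ is smooth near $y$, vanishes at $y$, and has gradient $p$ there. We regard $Q_s(p)$ as a symmetric operator on $T_yM$ and write $\preceq$ for the order of quadratic forms.

**Lemma 3.1** (nested paraboloids). *For $y$ in a given compact set there is an $\eta>0$ such that*

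$$\phi_p^\sigma(z)-\phi_p^s(z)\ge\eta(\sigma-s)\,d(y,z)^2$$

*whenever $p\in T_yM$, $|p|\le L$, $r\le s\le\sigma$, and $d(y,z)\le2\ell$. In particular, $Q_\sigma(p)-Q_s(p)$ is positive definite for $\sigma>s$.*

*Proof.* The point $a=\exp_y(-p/s)$ satisfies $da/ds=s^{-1}\log_ay$ and $|\log_ay|=|p|/s$. Since $d(z,a)\le3\ell$, we may differentiate to obtain

$$\partial_s\phi_p^s(z)=\tfrac12|\log_az|^2-\langle\log_az,\log_ay\rangle+\tfrac12|\log_ay|^2=\tfrac12|\log_az-\log_ay|^2 .$$

For $a$ in a compact set, the maps $\exp_a$ are uniformly Lipschitz on the balls of radius $3\ell$. The last expression is therefore at least $\eta\,d(y,z)^2$. Integrating in $s$ gives the claim. ∎

The passage from Hessians to global inequalities uses a variant of Courant's mountain pass theorem (compare [13, Chap. II]).

**Lemma 3.2.** *Let $N$ be a closed ball of radius less than $\operatorname{inj}(M)$. Let $\Psi$ be $C^1$ near $N$, with positive outward derivative on $\partial N$. If every critical point of $\Psi$ in $N$ is a local minimizer, then every such point minimizes $\Psi$ over $N$.*

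*Proof.* Let $z_0$ be a critical point and $z_1$ a minimizer over $N$. Both are interior, so $z_1$ is also critical. Let $c$ be the least number for which $z_0$ and $z_1$ lie in one component $\Gamma$ of $N\cap\{\Psi\le c\}$. It exists because a decreasing intersection of compact connected sets is connected.

Let $Z$ be the closed set of critical points in $\Gamma\cap\{\Psi=c\}$. Each point of $Z$ is a local minimizer, so nearby points of $\Gamma$ have value $c$ and are local minimizers too. Thus $Z$ is also open in $\Gamma$, and either $Z=\Gamma$ or $Z=\emptyset$.

Suppose $Z=\emptyset$. Approximate $-\nabla\Psi$ by a smooth vector field and cut it off near $z_0$ and $z_1$. This gives a field $X$ that points inward on $\partial N$, vanishes at $z_0$ and $z_1$, and satisfies $\langle\nabla\Psi,X\rangle<0$ on the compact set $\Gamma\cap\{\Psi=c\}$. For small positive time, its flow carries $\Gamma$ to a compact connected subset of $N\cap\{\Psi<c\}$ containing $z_0$ and $z_1$. This contradicts the choice of $c$. Hence $Z=\Gamma$, and $\Psi(z_0)=\Psi(z_1)$. ∎

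Consider the condition

$$\lambda_0Q_r(p_0)+\lambda_1Q_r(p_1)\preceq Q_s(\bar p),\qquad\bar p:=\lambda_0p_0+\lambda_1p_1,\tag{8}$$

required for all $y\in M$ and all $p_0,p_1\in T_yM$ of length at most $L$. For $s=r$ and all $\lambda$, it says that $Q_r$ is concave, which is a form of nonnegative cross-curvature [10, sect. 2]. The next theorem is thus a version of the criterion of [6] with two parameters and a fixed weight.

**Theorem 3.3** (Hessian criterion). *Let $s\ge r$ and $\lambda\in[0,1]$.*

i. *Suppose that* (8) *holds. Let $f_i\in\mathcal F$, $y\in M$, $a_i\in P_rf_i(y)$, and $p_i:=-r\log_ya_i$. Then*

$$u_\lambda\le u_\lambda(y)+\phi^s_{\bar p}\quad\text{on }M.\tag{9}$$

*Consequently, the average is exact, and*

$$\exp_y\Big(\frac rs\big(\lambda_0\log_ya_0+\lambda_1\log_ya_1\big)\Big)\in P_s\big(\mathcal{PA}_{r,s}(\cdot,\lambda)\big)(y).$$

ii. *If* (8) *fails, then there are points $a_0,a_1$ such that the average of any wells at $a_0$ and $a_1$ is not exact.*

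*In particular,* (8) *holds if and only if $s\ge s^*(\lambda)$.*

*Proof.* i. Put $U:=\sum_i\lambda_i\big(f_i(a_i)+h\circ d_{a_i}\big)$. This function is $L$-Lipschitz. By Lemma 2.2, $U\ge u_\lambda$, with equality at $y$. Fix $\sigma>s$ and set

$$m:=\exp_y(-\bar p/\sigma),\qquad\Psi:=\frac\sigma2d_m^2-U,\qquad N:=\{d_m\le\ell\}.$$

Every point of $N$ lies within $3\ell$ of $a_0$ and $a_1$, so $\Psi$ is $C^1$ near $N$. The point $y$ belongs to $N$ and is critical, because $\nabla U(y)=\bar p$. Since $\sigma\ell>L$, the outward derivative of $\Psi$ on $\partial N$ is positive. For the same reason, $\Psi$ increases along minimizing geodesics from $m$ after they leave $N$. Hence $\min_N\Psi=\min_M\Psi$.

Let $z\in N$ be any critical point of $\Psi$. Choose $b_i\in P_r(Ld_{a_i})(z)$ and put $q_i:=-r\log_zb_i$, so that $|q_i|\le L$. Since $h\circ d_{a_i}=e_r(Ld_{a_i})$,

$$U\le U(z)+\lambda_0\phi^r_{q_0}+\lambda_1\phi^r_{q_1}.$$

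Equality holds at $z$, so $\nabla U(z)=\bar q:=\lambda_0q_0+\lambda_1q_1$. As $z$ is critical, $m=\exp_z(-\bar q/\sigma)$. Therefore

$$\Psi-\Psi(z)\ge\phi^\sigma_{\bar q}-\lambda_0\phi^r_{q_0}-\lambda_1\phi^r_{q_1}.$$

The right side and its gradient vanish at $z$. Its Hessian there is positive definite by (8) and Lemma 3.1. Thus $z$ is a local minimizer of $\Psi$.

By Lemma 3.2, $y$ minimizes $\Psi$ over $N$, and hence over $M$. This says that $U\le U(y)+\phi^\sigma_{\bar p}$. Letting $\sigma\downarrow s$ proves (9), and Proposition 2.3 gives the remaining claims.

ii. By continuity, (8) fails at some $y$ for some $p_0,p_1$ of length less than $L$. Put $a_i:=\exp_y(-p_i/r)$ and let $f_i$ be a well at $a_i$. Then $u_\lambda$ is smooth near $y$, with gradient $\bar p$ and Hessian $\sum_i\lambda_iQ_r(p_i)$ at $y$.

If the average were exact, $y$ would maximize $u_\lambda-\frac s2d_x^2$ for some $x$, and $d(x,y)\le\ell$ by (6). The first-order condition gives $x=\exp_y(-\bar p/s)$. The second-order condition then gives the inequality that was assumed to fail.

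Finally, the set of $s\ge r$ satisfying (8) is closed, and by Lemma 3.1 it is a half-line or is empty. ∎

**Remark 3.4.** By Example 2.5, $s^*$ is unchanged if $\mathcal F$ is replaced by the $L$-Lipschitz functions or by the lsc functions with values in $[0,B]$. On a Hadamard manifold it is also unchanged if we allow only convex $L$-Lipschitz functions.

## 4. The critical outer prox-parameter

Let $R$ be the curvature tensor and put $V_p:=-R(\cdot,p)p$. Our sign convention is that $\langle V_pv,v\rangle=-\sec(p,v)$ for orthonormal $p,v$. The operator $V_p$ is symmetric and satisfies $V_p\preceq K|p|^2I$. Since it is quadratic in $p$,

$$\lambda_0V_{p_0}+\lambda_1V_{p_1}=V_{\bar p}+\lambda(1-\lambda)V_{p_0-p_1}.\tag{10}$$

This identity is the source of the factor $\lambda(1-\lambda)$.

Let $\gamma(t):=\exp_y(-tp)$. By (5), it has no conjugate points on $[0,1/s]$. The second variation formula and the index lemma [3, Chap. 1] give

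$$\langle Q_s(p)v,v\rangle=\min_J\int_0^{1/s}\big(|J'|^2+\langle V_{\gamma'}J,J\rangle\big)\,dt,\tag{11}$$

where $J$ ranges over the smooth fields along $\gamma$ with $J(0)=v$ and $J(1/s)=0$. The minimizer is the Jacobi field with these boundary values.

**Theorem 4.1** (symmetric spaces). *Suppose that $M$ is locally symmetric, that $K>0$, and that* (5) *holds. Then $s^*(\lambda)$ is given by* (3) *for every $\lambda\in[0,1]$.*

*Proof.* Denote the right side of (3) by $\bar s$. The two sides of (8) involve integrals over different intervals, and the operators $V_{p_0}$ and $V_{p_1}$ need not commute. We compare them by moving both integrals to one interval with a Liouville transformation.

Put $\Theta:=\tanh(\kappa/r)/\kappa$. For $0\le c\le\kappa$, define $T_c$ by $\tanh(cT_c)/c=\Theta$, where $\tanh(ct)/c$ means $t$ if $c=0$. Then $T_\kappa=1/r$ and $T_{\mu\kappa}=1/\bar s$. Since $\tanh(ct)/c$ decreases in $c$, we have $\bar s\ge r$.

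Because $\nabla R=0$, the operator $V_{\gamma'}$ is the constant $V_p$ in a parallel frame. In this frame, substitute

$$\theta=\frac{\tanh(ct)}c,\qquad J(t)=\cosh(ct)\,Y(\theta).$$

Then $d\theta/dt=\cosh^{-2}(ct)=1-c^2\theta^2$, and

$$|J'|^2+c^2|J|^2=|Y'(\theta)|^2\,\frac{d\theta}{dt}+\frac d{dt}\Big(c\sinh(ct)\cosh(ct)\,|Y|^2\Big).$$

The last term integrates to zero over $[0,T_c]$ when $J(T_c)=0$. Hence, for every symmetric operator $S$,

$$\int_0^{T_c}\big(|J'|^2+\langle SJ,J\rangle\big)dt=\mathcal I_c(S,Y):=\int_0^\Theta\Big(|Y'|^2+\frac{\langle(S-c^2I)Y,Y\rangle}{(1-c^2\theta^2)^2}\Big)d\theta .$$

By (11),

$$\langle Q_r(p)v,v\rangle=\min_Y\mathcal I_\kappa(V_p,Y),\qquad\langle Q_{\bar s}(p)v,v\rangle=\min_Y\mathcal I_{\mu\kappa}(V_p,Y).$$

Both minima are now over the same set, namely the smooth $Y$ with $Y(0)=v$ and $Y(\Theta)=0$.

Let $|p_0|,|p_1|\le L$ and $S:=\lambda_0V_{p_0}+\lambda_1V_{p_1}$. We have $V_{p_i}\preceq\kappa^2I$ and $V_{p_0-p_1}\preceq4\kappa^2I$. Using (10) and $\mu^2=1-4\lambda(1-\lambda)$, we obtain

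$$S-\kappa^2I\preceq0\qquad\text{and}\qquad S-\kappa^2I\preceq V_{\bar p}-\mu^2\kappa^2I .$$

On $[0,\Theta]$ we have $0<1-\kappa^2\theta^2\le1-\mu^2\kappa^2\theta^2$. The two operator inequalities therefore give, in turn,

$$\frac{\langle(S-\kappa^2I)Y,Y\rangle}{(1-\kappa^2\theta^2)^2}\le\frac{\langle(S-\kappa^2I)Y,Y\rangle}{(1-\mu^2\kappa^2\theta^2)^2}\le\frac{\langle(V_{\bar p}-\mu^2\kappa^2I)Y,Y\rangle}{(1-\mu^2\kappa^2\theta^2)^2}.$$

Since $\mathcal I_\kappa$ is affine in its first argument, every admissible $Y$ satisfies

$$\sum_i\lambda_i\langle Q_r(p_i)v,v\rangle\le\mathcal I_\kappa(S,Y)\le\mathcal I_{\mu\kappa}(V_{\bar p},Y).$$

Minimizing over $Y$ proves (8) for $s=\bar s$. Thus $s^*(\lambda)\le\bar s$.

For the converse, choose orthonormal $w,v$ with $\sec(w,v)=-K$. They exist because $R$ is parallel. The vector $v$ maximizes the Rayleigh quotient of $V_w$, so $V_wv=Kv$. If $p$ is a multiple of $w$ and $c=|p|\sqrt K$, then the Jacobi field in (11) is $v\sinh(c(1/s-t))/\sinh(c/s)$. It follows that $\langle Q_s(p)v,v\rangle=c\coth(c/s)$, with the limiting value $s$ when $c=0$.

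Taking $p_0=Lw$ and $p_1=-Lw$ in (8) now yields

$$\kappa\coth(\kappa/r)\le\mu\kappa\coth(\mu\kappa/s).$$

This is equivalent to $1/s\le T_{\mu\kappa}$, that is, to $s\ge\bar s$. ∎

**Corollary 4.2** (the best multiple of $\lambda(1-\lambda)$). *In the setting of Theorem 4.1, put $\rho:=\kappa/r$ and*

$$c_-:=4r(\rho\coth\rho-1)>0,\qquad c_+:=r\Big(\frac{\sinh2\rho}\rho-2\Big).$$

*Then, for all $\lambda\in[0,1]$,*

$$c_-\,\lambda(1-\lambda)\le s^*(\lambda)-r\le c_+\,\lambda(1-\lambda),$$

*and both constants are optimal. In particular, the choice $s=r+\lambda(1-\lambda)$ is exact for all $\lambda$ and all $f_0,f_1\in\mathcal F$ if and only if $c_+\le1$.*

*Proof.* With $\nu:=\lambda(1-\lambda)$, formula (3) reads

$$\frac1{s^*}=\int_0^\Theta\frac{d\theta}{1-(1-4\nu)\kappa^2\theta^2}.$$

Thus $s^*$ is a multiple of a harmonic mean of positive affine functions of $\nu$. It is therefore concave in $\nu\in[0,1/4]$, and lies between its chord and its tangent at $\nu=0$. The end values are $r$ and $r\rho\coth\rho$, so the chord has slope $c_-$. At $\mu=1$ we have $ds^*/d\mu=r-r\sinh\rho\cosh\rho/\rho$ and $d\mu/d\nu=-2$, so the tangent has slope $c_+$. ∎

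**Remark 4.3.** Some bound on the functions is needed. On hyperbolic space, for fixed $r$ and $\lambda\in(0,1)$, the value (3) tends to infinity with $L$. By Remark 3.4, no finite outer parameter makes the average exact for all convex Lipschitz pairs.

We next drop the symmetry assumption.

**Theorem 4.4** (compact manifolds). *Let $M$ be compact. There are constants $\ell_0,C>0$, depending only on $M$, such that*

$$\Big|s^*(\lambda)-r-\frac{4KL^2}{3r}\lambda(1-\lambda)\Big|\le C\,\frac{L^3}{r^2}\,\lambda(1-\lambda)$$

*whenever $L/r\le\ell_0$ and $\lambda\in[0,1]$.*

*Proof.* Take $\ell_0<\operatorname{inj}(M)/3$. For $v\in T_yM$ with $|v|<\operatorname{inj}(M)$, let $A(v)$ be the Hessian at $y$ of $\frac12d(\cdot,\exp_y(-v))^2$. Then $A$ is smooth and $Q_s(p)=sA(p/s)$. The standard expansion

$$d(\exp_yv,\exp_yw)^2=|v-w|^2+\tfrac13\langle V_vw,w\rangle+O\big((|v|+|w|)^5\big)$$

shows that $A(v)=I+\frac13V_v+E(v)$, where $E$ is smooth and $E(v)=O(|v|^3)$. Its derivative in $v$ is therefore $O(|v|^2)$. By compactness, all implied constants depend only on $M$.

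For $w:=\bar p/s$ we have $\partial_sQ_s(\bar p)=A(w)-DA(w)w=I+O(\ell^2)$, uniformly in $s\ge r$. Thus

$$Q_s(\bar p)-Q_r(\bar p)=(s-r)\big(I+O(\ell^2)\big).$$

Next, $|p_0-\bar p|\le2\lambda_1L$ and $|p_1-\bar p|\le2\lambda_0L$. Writing $\nu=\lambda_0\lambda_1$, the mean value inequality gives

$$\sum_i\lambda_i\big(E(p_i/r)-E(\bar p/r)\big)=O(\nu\ell^3).$$

Combining these estimates with (10), we find

$$Q_s(\bar p)-\sum_i\lambda_iQ_r(p_i)=(s-r)\big(I+O(\ell^2)\big)-\frac\nu{3r}V_{p_0-p_1}+O(\nu r\ell^3).$$

Over all admissible $y,p_0,p_1$, the largest eigenvalue of $V_{p_0-p_1}$ has maximum $4KL^2$. Hence there is a constant $C_1$ such that (8) holds if

$$(s-r)(1-C_1\ell^2)\ge\nu r\big(\tfrac43K\ell^2+C_1\ell^3\big),$$

and fails if

$$(s-r)(1+C_1\ell^2)<\nu r\big(\tfrac43K\ell^2-C_1\ell^3\big).$$

Decrease $\ell_0$ so that $C_1\ell_0^2\le1/2$ and apply Theorem 3.3. ∎

**Corollary 4.5** (Hare's perturbation). *Let $M$ be compact, or locally symmetric with $K>0$ and $\operatorname{inj}(M)>0$. Take $s=r+\lambda(1-\lambda)$.*

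i. *Fix $L$. For all large $r$, the average is exact for all $\lambda$ and all $L$-Lipschitz $f_0,f_1$.*

ii. *Fix $B>0$ with $KB<3/8$. For all large $r$, the average is exact for all $\lambda$ and all lsc $f_0,f_1:M\to[0,B]$.*

iii. *Fix $B$ with $KB>3/8$. For all large $r$ and every $\lambda\in(0,1)$, there are lsc $f_0,f_1:M\to[0,B]$ whose average is not exact.*

*Proof.* Estimate (4) holds in both settings. In the symmetric case it follows from $c_\pm=\frac43r\rho^2+O(r\rho^4)$. For fixed $L$, the coefficient in (4) tends to $0$. For $L=\sqrt{2rB}$, it is $\frac83KB+O(r^{-1/2})$. In either case $\ell\to0$, so (5) eventually holds. Theorem 3.3 and Remark 3.4 complete the proof. ∎

## 5. Stability of the NC-proximal average

We now return to the conclusions of Theorem 1.1. Here $M$ is any manifold satisfying (5).

**Theorem 5.1** (stability threshold). *Let $f_0,f_1\in\mathcal F$ have single-valued proximal mappings $P_rf_0$ and $P_rf_1$.*

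i. *If $s>s^*(\lambda)$, then $\mathcal{PA}_{r,s}(\cdot,\lambda)$ is $C^{1+}$.*

ii. *Let $s(\cdot)$ be smooth on an open interval $\Lambda\subset(0,1)$. Suppose that $s^*\le s_0<s$ on $\Lambda$ for some continuous function $s_0$. Then $W(x,\lambda):=\mathcal{PA}_{r,s(\lambda)}(x,\lambda)$ is jointly $C^{1+}$ on $M\times\Lambda$.*

*Conversely, if $r\le s<s^*(\lambda)$, then $\mathcal{PA}_{r,s}(\cdot,\lambda)$ fails to be differentiable for some pair of $L$-Lipschitz functions with single-valued, locally Lipschitz proximal mappings. On a Hadamard manifold, the pair can be chosen convex.*

*Proof.* We prove ii. The same argument with $\lambda$ fixed and $s_0=s^*(\lambda)$ proves i.

The map $a_i(\cdot):=P_rf_i$ is locally bounded and has closed graph, so it is continuous. The difference $e_rf_i(z)-e_rf_i(y)$ lies between the values of $\frac r2\big(d(z,a)^2-d(y,a)^2\big)$ at $a=a_i(z)$ and at $a=a_i(y)$. Hence $e_rf_i$ is $C^1$, with gradient $-r\log_ya_i(y)$.

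Since $s>s_0\ge r$, each point of $M\times\Lambda$ has a compact neighborhood on which $s-s_0\ge\varepsilon>0$ and in which any two points $(x,\lambda)$, $(x',\lambda')$ satisfy

$$d(x,x')\le\ell,\qquad \frac L{s(\lambda)}+d(x,x')+\frac L{s(\lambda')}\le2\ell .$$

For two such points, let $y$ maximize $G:=u_\lambda-\frac{s(\lambda)}2d_x^2$, and let $y'$ maximize the corresponding function $\tilde G$ for $(x',\lambda')$. By (6), $d(y,y')\le2\ell$. The first-order condition at $y$ gives $x=\exp_y(-\bar p/s(\lambda))$, where $\bar p=\nabla u_\lambda(y)$. Applying (9) with parameter $s_0(\lambda)$, and then Lemma 3.1, we obtain

$$G(y)-G(y')\ge\phi^{s(\lambda)}_{\bar p}(y')-\phi^{s_0(\lambda)}_{\bar p}(y')\ge\eta\varepsilon\,d(y,y')^2 .$$

A minimizing geodesic from $y$ to $y'$ stays within $3\ell$ of both $x$ and $x'$. At each of its points $z$,

$$\nabla(G-\tilde G)(z)=(\lambda-\lambda')\nabla(e_rf_1-e_rf_0)(z)+s(\lambda)\log_zx-s(\lambda')\log_zx'.$$

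By (5) and compactness, this vector has length at most $C\big(d(x,x')+|\lambda-\lambda'|\big)$. Since $\tilde G(y')\ge\tilde G(y)$, it follows that

$$\eta\varepsilon\,d(y,y')^2\le(G-\tilde G)(y)-(G-\tilde G)(y')\le C\big(d(x,x')+|\lambda-\lambda'|\big)\,d(y,y').$$

The maximizer $y=y(x,\lambda)$ is therefore unique and locally Lipschitz. By Danskin's theorem on differentiating a uniquely attained maximum, $W$ is differentiable, with

$$\nabla_xW=s(\lambda)\log_xy,\qquad\partial_\lambda W=e_rf_1(y)-e_rf_0(y)-\tfrac12\dot s(\lambda)\,d(x,y)^2 .$$

Both expressions are locally Lipschitz in $(x,\lambda)$.

For the converse, take the points given by Theorem 3.3 ii. At each of them place the third well of Example 2.5, or the second if $M$ is Hadamard. The average is not exact, so by Proposition 2.3 it is not differentiable. ∎

In cases i and ii of Corollary 4.5, for large $r$ we may take $s_0=r+c\lambda(1-\lambda)$ with some $c<1$. Hare's formula then satisfies all the conclusions of Theorem 1.1 whenever the two proximal mappings are single-valued. This is not true of every perturbation proposed in [8].

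**Example 5.2** (a perturbation that is too small). The function $\lambda^2(1-\lambda)^2$ is Lipschitz on $[0,1]$, positive on $(0,1)$, and zero at the end points. On hyperbolic space, for any $r$ and $L$, it is less than $c_-\lambda(1-\lambda)$ for all $\lambda\in(0,1)$ close enough to $0$ or $1$. For each such $\lambda$, Theorem 5.1 provides two convex $L$-Lipschitz functions whose average, formed with this perturbation, is neither exact nor differentiable.

## 6. Conclusions

The perturbation of the outer prox-parameter was introduced in [8] as a smoothing device. In the presence of negative curvature it has a second role: without it, the average of two envelopes need not be an envelope with the same parameter. On locally symmetric spaces with $K>0$, under (5), the least perturbation is given by (3). On compact manifolds with $K>0$, it is asymptotically a multiple of $\lambda(1-\lambda)$. In both cases, the curvature enters the leading term only through its minimum.

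Several questions remain. When $K=0$, Theorem 4.4 gives only an upper bound. It would be interesting to find the true order of $s^*-r$ when the sectional curvature is nonnegative but the cross-curvature is not. Our constant $C$ in that theorem comes from a Taylor remainder and uses more than a curvature bound, so the proof does not extend to Alexandrov spaces. Theorem 5.1 does not treat the borderline case $s=s^*(\lambda)$. Finally, one can ask for the analogue of (3) for the average of several functions studied by Hare and Planiden [9].

## References

[1] D. Azagra and J. Ferrera, *Regularization by sup-inf convolutions on Riemannian manifolds: An extension of Lasry–Lions theorem to manifolds of bounded curvature*, J. Math. Anal. Appl., 423 (2015), pp. 994–1024.

[2] H. H. Bauschke, Y. Lucet, and M. Trienis, *How to transform one convex function continuously into another*, SIAM Rev., 50 (2008), pp. 115–132.

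[3] J. Cheeger and D. G. Ebin, *Comparison Theorems in Riemannian Geometry*, North-Holland, Amsterdam, 1975.

[4] J. Chen, X. Wang, and C. Planiden, *A proximal average for prox-bounded functions*, SIAM J. Optim., 30 (2020), pp. 1366–1390.

[5] P. Delanoë and F. Rouvière, *Positively curved Riemannian locally symmetric spaces are positively squared distance curved*, Canad. J. Math., 65 (2013), pp. 757–767.

[6] A. Figalli, Y.-H. Kim, and R. J. McCann, *When is multidimensional screening a convex program?*, J. Econom. Theory, 146 (2011), pp. 454–478.

[7] F. Glaudo, *On the c-concavity with respect to the quadratic cost on a manifold*, Nonlinear Anal., 178 (2019), pp. 145–151.

[8] W. L. Hare, *A proximal average for nonconvex functions: A proximal stability perspective*, SIAM J. Optim., 20 (2009), pp. 650–666.

[9] W. Hare and C. Planiden, *The NC-proximal average for multiple functions*, Optim. Lett., 8 (2014), pp. 849–860.

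[10] Y.-H. Kim and R. J. McCann, *Towards the smoothness of optimal maps on Riemannian submersions and Riemannian products (of round spheres in particular)*, J. Reine Angew. Math., 664 (2012), pp. 1–27.

[11] F. Léger, G. Todeschi, and F.-X. Vialard, *Nonnegative cross-curvature in infinite dimensions: Synthetic definition and spaces of measures*, arXiv:2409.18112.

[12] G. Loeper, *On the regularity of solutions of optimal transportation problems*, Acta Math., 202 (2009), pp. 241–283.

[13] M. Struwe, *Variational Methods*, 4th ed., Springer, Berlin, 2008.
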